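\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,bm,bbold,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\zero}{\mathbb{0}}
\newcommand{\one}{\mathbb{1}}
\newcommand{\up}[1]{\lceil #1\rceil}

\title{A Tropical Optimization Problem with Grid Constraints: Complete Solution and Limits of Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We minimize the function $\bm{x}^{-}\bm{A}\bm{x}$ over an idempotent semifield under linear inequality constraints when, in addition, chosen components of $\bm{x}$ are confined to grids with prescribed steps. Without grids, the problem was completely solved by Krivulin. If the steps form a chain under divisibility, which covers mixed-integer problems and nested periodic calendars, we find the minimum in $O(n^{4}\log n)$ operations and represent all optimal vectors in closed form. For rational max-plus data, a complete solution is still obtained in polynomial time if each step is incomparable under divisibility with at most one other step. This condition is sharp: once a step may be incomparable with two others, the problem is NP-hard, even with three distinct steps. The results are applied to project scheduling with calendars and illustrated by a numerical example.
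\end{abstract}

\section{Introduction}

Many minimax problems of scheduling take a simple form in tropical (idempotent) algebra, where one can often describe the whole set of optimal solutions. A basic objective function is $\bm{x}^{-}\bm{A}\bm{x}$. It represents the maximum flow time of activities in a project, and its unconstrained minimum is the tropical spectral radius of $\bm{A}$ \cite{CG79}.

The minimization of this function under the constraints $\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}$ and $\bm{C}\bm{x}\leq\bm{h}$ is solved by Krivulin \cite{K14}. His main theorem gives the minimum $\theta$ explicitly and represents the optimal vectors as $(\theta^{-1}\bm{A}\oplus\bm{B})^{\ast}\bm{u}$, where $\bm{u}$ runs over a box. Later work treats an extended objective function \cite{K17}, two objectives \cite{K20}, and matrices of rank one \cite{KG24}. General two-sided constraints are handled in \cite{PSW} by iterative methods based on mean-payoff games. In all these problems the unknowns vary continuously.

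Several results are known when some unknowns must be integers. The integer solutions of $\bm{B}\bm{x}\leq\bm{x}$ are described in \cite{BM13}, and tropical integer programs with linear objectives are studied in \cite{B17}. The feasibility of mixed-integer systems of difference constraints is decided in \cite{LS88}. Recently, a strongly polynomial algorithm has been given for optimizing an ordinary linear function over such systems \cite{Z26}. These results involve a single unit of time.

A schedule, however, may combine hours, shifts and weeks. Difference constraints with several units can be solved by propagation methods whose running time depends on the magnitude of the data \cite{HN94,BWJ02}. With an unbounded number of arbitrary units, they are NP-hard \cite{L85,ER09}. Polynomial algorithms for units that divide one another are known for the mixing set \cite{CDW08} and for fuzzy simultaneous congruences \cite{DJK21}, where every constraint involves the same distinguished variable.

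In this paper we extend the main theorem of \cite{K14} to the problem in which any component $x_{j}$ may be confined to a grid with its own step $d_{j}$. The matrices are arbitrary. We prove the following.
\begin{enumerate}
\item If the steps form a divisibility chain, the optimal set is again the image of a box, now under an explicit composition of matrix products and roundings. The number of operations needed does not depend on the magnitude of the data (Theorem~\ref{T-main}).
\item For rational max-plus data, such a representation is found in polynomial time whenever each step is incomparable with at most one other (Theorem~\ref{T-main}). This includes two arbitrary steps.
\item Each of the two minimal violations of the last condition makes the problem NP-hard, with only three distinct steps (Theorem~\ref{T-hard}).
\end{enumerate}
To our knowledge, the first result is new already for mixed-integer problems, and the boundary between two and three steps is new already for feasibility. In contrast to \cite{K14}, the minimum is not given by one formula, but is selected from an explicit set by a short sequence of tests.

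As in \cite{K14,K15}, we treat the value of the objective function as a parameter in a system of linear inequalities. We solve the system by imposing the grids from the finest to the coarsest, and locate the parameter by passing through them in the opposite order. The second pass rests on a proximity estimate in the spirit of \cite{CGST86}. The idea of encoding a hard problem in a continued fraction appears, in another setting, in \cite{NP17}.

Section~\ref{S-PDR} fixes the notation. Section~\ref{S-LI} solves linear inequalities on grids. Section~\ref{S-AOP} contains the main theorem, the proof of its sharpness, and special cases. Section~\ref{S-AOS} gives the application to scheduling.

\section{Preliminary definitions and results}\label{S-PDR}

The notation follows \cite{K14}. The standard facts recalled in the first two subsections can be found there and in \cite{K15}.

\subsection{Idempotent semifield}

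Let $\langle\mathbb{X},\zero,\one,\oplus,\otimes\rangle$ be a commutative idempotent semifield. We assume that it is linearly ordered, so that $x\oplus y$ is the greater of $x$ and $y$, and radicable, so that rational powers are defined. The sign $\otimes$ is omitted. The main example is $\mathbb{R}_{\max,+}=\langle\mathbb{R}\cup\{-\infty\},-\infty,0,\max,+\rangle$, where $x^{k}$ is the ordinary product $kx$.

\subsection{Matrix and vector algebra}

A vector is \emph{regular} if it has no zero entries. The $j$th unit vector is $\bm{e}_{j}$, and $\bm{1}$ is the vector with all entries $\one$. For a regular column $\bm{x}$, the row $\bm{x}^{-}$ has entries $x_{i}^{-1}$. For regular $\bm{x},\bm{h}$ and $\vartheta>\zero$, we have
\begin{equation}\label{E-equiv}
\bm{x}^{-}\bm{A}\bm{x}\leq\vartheta\iff\vartheta^{-1}\bm{A}\bm{x}\leq\bm{x},
\qquad
\bm{C}\bm{x}\leq\bm{h}\iff\bm{h}^{-}\bm{C}\bm{x}\leq\one.
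\end{equation}

For a matrix $\bm{S}$ of order $n$, put $\tr\bm{S}=s_{11}\oplus\cdots\oplus s_{nn}$ and
$$
\Tr(\bm{S})=\bigoplus_{k=1}^{n}\tr\bm{S}^{k},
\qquad
\lambda(\bm{S})=\bigoplus_{k=1}^{n}(\tr\bm{S}^{k})^{1/k},
\qquad
\bm{S}^{\ast}=\bigoplus_{k=0}^{n-1}\bm{S}^{k}.
$$
Thus $\Tr(\bm{S})$ is the greatest weight of a closed walk of length at most $n$, and $\lambda(\bm{S})$ is the spectral radius. The inequality $\Tr(\vartheta^{-1}\bm{S})\leq\one$ is equivalent to $\lambda(\bm{S})\leq\vartheta$.

\subsection{Grids and rounding}

A scalar $d>\one$ is a \emph{step} if every nonzero $x$ satisfies $d^{k-1}<x\leq d^{k}$ for some integer $k$. We then write $\up{x}_{d}=d^{k}$, put $\up{\zero}_{d}=\zero$, and round matrices entrywise. The \emph{grid} $\langle d\rangle$ consists of $\zero$ and the integer powers of $d$. In $\mathbb{R}_{\max,+}$, every positive number is a step, and $\langle d\rangle=d\mathbb{Z}\cup\{-\infty\}$.

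A step $d$ \emph{divides} a step $d'$ if $d'\in\langle d\rangle$. Two steps are \emph{incomparable} if neither divides the other.

Fix a set $J\subseteq\{1,\ldots,n\}$ and a step $d_{j}$ for each $j\in J$. We call $\bm{x}\in\mathbb{X}^{n}$ a \emph{grid vector} if $x_{j}\in\langle d_{j}\rangle$ for all $j\in J$. We work under one of two conditions.
\begin{itemize}
\item[(H)] \emph{Harmonic steps.} No two steps are incomparable.
\item[(A)] \emph{Almost harmonic steps.} The semifield is $\mathbb{R}_{\max,+}$, all finite data are rational, and each of the distinct steps is incomparable with at most one other.
\end{itemize}

Under (A), a third step is comparable with both members of an incomparable pair and cannot lie between them. It therefore divides both or is divisible by both. Hence, under either condition, $J$ splits into \emph{layers} $J_{1},\ldots,J_{s}$ such that each layer has one step or two incomparable steps, and every step of a layer divides every step of the later layers. Let $\delta_{r}$ be the least common multiple of the steps in $J_{r}$. Put $\delta=\delta_{s}$, or $\delta=\one$ if $J$ is empty.

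An \emph{operation} is an addition, multiplication, inversion or comparison in $\mathbb{X}$, a root of order at most $n$, or a rounding to a grid. \emph{Polynomial time} refers to rational data written in binary.

\section{Linear inequalities}\label{S-LI}

This section describes the grid solutions of the inequality $\bm{S}\bm{x}\leq\bm{x}$. We treat a single layer first, and then combine the layers.

\subsection{Preliminary results}

\begin{theorem}[\cite{C71,K15}]\label{T-star}
The inequality $\bm{S}\bm{x}\leq\bm{x}$ has a regular solution if and only if $\Tr(\bm{S})\leq\one$. In this case $\bm{S}^{k}\leq\bm{S}^{\ast}$ for all $k\geq0$, and hence $\bm{S}^{\ast}\bm{u}$ is the least solution $\bm{x}\geq\bm{u}$ for every vector $\bm{u}$.
\end{theorem}

The Floyd--Warshall algorithm tests the condition and computes $\bm{S}^{\ast}$ in $O(n^{3})$ operations. The next statement is known for integer vectors \cite{BM13}.

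\begin{lemma}\label{L-one}
Let all components of $\bm{z}$ have the same step $d$. The inequality $\bm{W}\bm{z}\leq\bm{z}$ has a regular grid solution if and only if $\Tr(\up{\bm{W}}_{d})\leq\one$. In this case the least grid solution $\bm{z}\geq\bm{y}$ is $\up{\bm{W}}_{d}^{\ast}\up{\bm{y}}_{d}$.
\end{lemma}
\begin{proof}
For a grid vector, $w_{ij}z_{j}\leq z_{i}$ is equivalent to $\up{w_{ij}}_{d}z_{j}\leq z_{i}$, and $y_{i}\leq z_{i}$ is equivalent to $\up{y_{i}}_{d}\leq z_{i}$. Since $\langle d\rangle$ is closed under addition and multiplication, it remains to apply Theorem~\ref{T-star}.
\end{proof}

\subsection{Inequalities with two steps}

With two incomparable steps, the rounding can no longer be moved into the matrix. Instead, we build a short description of the values that each variable takes in the solutions.

\begin{lemma}\label{L-two}
Let $\bm{W}$ be a rational matrix over $\mathbb{R}_{\max,+}$, and let every component of $\bm{z}$ have one of two incomparable rational steps $p,q$. One can decide in polynomial time whether $\bm{W}\bm{z}\leq\bm{z}$ has a regular grid solution. If it has, the least grid solution $\bm{z}\geq\bm{y}$ exists for every $\bm{y}$, and is computable in polynomial time for rational $\bm{y}$.
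\end{lemma}
\begin{proof}
We use ordinary arithmetic notation, and denote the order of $\bm{W}$ by $n$. After scaling, $p$ and $q$ are coprime integers, and we may round $\bm{W}$ up to integers. If $\Tr(\bm{W})>0$, there is no regular solution. Otherwise we replace $\bm{W}$ by $\bm{W}^{\ast}$. The inequalities now read $z_{i}\geq w_{ij}+z_{j}$, where $w_{ii}=0$ and $w_{ij}+w_{jk}\leq w_{ik}$. The distances $\rho_{ij}=-w_{ij}-w_{ji}\in[0,\infty]$ satisfy the triangle inequality.

For a set $U$ of indices, a \emph{$U$-solution} is a finite grid vector indexed by $U$ that satisfies the inequalities with $i,j\in U$. Let $P_{j}^{U}$ be the set of values of $z_{j}$ in the $U$-solutions. This set has period $pq$. For a nonempty periodic set $P$ of integers, let $\up{t}_{P}$ be its least element not below $t$, and put $\up{-\infty}_{P}=-\infty$.

Start with one-element clusters, and repeatedly merge the two closest clusters as long as their distance is finite. The merging distances do not decrease, so a cluster formed at distance $\rho$ has diameter at most $(n-1)\rho$. For every cluster $U$ and $j\in U$, we construct procedures that round up and down to $P_{j}^{U}$. This is trivial for one-element clusters. If some $P_{j}^{U}$ turns out to be empty, there is no regular solution, and we stop.

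\medskip\noindent\emph{Step 1: propagation.}
Let $U$ be a union of current clusters. For $j\in U$, let $Q_{j}$ be the set of values of $z_{j}$ in the solutions of its own cluster. Given lower bounds $\bm{y}$, put
\begin{equation}\label{E-prop}
z_{j}^{(0)}=\up{y_{j}}_{Q_{j}},
\qquad
z_{j}^{(l+1)}=\Bigl\lceil\max_{k\in U}\bigl(w_{jk}+z_{k}^{(l)}\bigr)\Bigr\rceil_{Q_{j}},
\qquad j\in U.
\end{equation}
The iterates do not decrease, and they stay below every grid solution on $U$ that lies above $\bm{y}$. This includes solutions with entries $-\infty$, since the entries within a cluster are all finite or all infinite. A fixed point is therefore the least such solution.

If an entry increases in round $l+1\geq2$, the maximum that defines it is attained at an entry that increased in round $l$. Thus an increase in round $L$ is the end of a \emph{chain} of indices $j_{0},\ldots,j_{L}$ and finite values $t_{l}=z_{j_{l}}^{(l)}$ such that
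$$
t_{l+1}=\up{w_{j_{l+1}j_{l}}+t_{l}}_{Q_{j_{l+1}}}.
$$
Whenever $j_{l}=j_{l'}$ with $l<l'$, we have $t_{l}<t_{l'}$. Such a closed piece of the chain cannot lie within one cluster. Indeed, $t_{l}$ would extend to a solution of that cluster, which by induction bounds all values in the piece and gives $t_{l'}\leq t_{l}$.

When the merging has ended, every closed walk of finite weight lies within one cluster. Chains then have no repeated indices, and \eqref{E-prop} on all indices reaches a fixed point within $n$ rounds. For regular $\bm{y}$, the fixed point is regular. So the lemma follows once the rounding procedures are constructed.

\medskip\noindent\emph{Step 2: search in a short interval.}
Suppose that clusters $U'$ and $U''$ at distance $\rho$ are merged into $U$, and let the sets $Q_{j}$ refer to $U'$ and $U''$. Fix $i$, say in $U'$, and write $P=P_{i}^{U}\subseteq Q_{i}$. Put
$$
\gamma=\lfloor\rho/n\rfloor+1,
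\qquad
H=n^{2}\gamma,
$$
so that the diameter of $U$ is less than $H$. Call the points $\up{t}_{Q_{j}}$ with $t\in\gamma\mathbb{Z}$ the \emph{marks} of $Q_{j}$. An interval of length $O(H)$ contains $O(n^{2})$ marks of $Q_{j}$, which are listed by as many roundings.

Every closed piece of a chain contains a closed piece with at most $n$ moves. The latter visits both clusters, so its $\bm{W}$-weight is at most $-\rho$. Since the value increases along it, its roundings add more than $\rho$ in total. One of them adds at least $\gamma$, and hence lands on a mark. In particular, any $n$ consecutive moves of a chain include one that lands on a mark.

Let $I=[\alpha,\beta]$ have length $O(H)$. Every $U$-solution with $z_{i}\in I$ has $z_{j}$ in the interval $I_{j}=[\alpha+w_{ji},\beta-w_{ij}]$, also of length $O(H)$. To find the least such solution above $\bm{y}$, replace $y_{i}$ by $\max(y_{i},\alpha)$, run \eqref{E-prop}, and report failure if an entry passes the right end of its interval. From round $1$ on, the entries are not below the left ends. The intervals contain $O(n^{3})$ marks in all, and a chain visits each at most once. Hence the search ends within $O(n^{4})$ rounds. In particular, we can test membership in $P$.

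\medskip\noindent\emph{Step 3: local description of $P$.}
Link two consecutive elements of $Q_{i}$ if both belong to $P$ and differ by at most $\gamma$. The links split $P$ into runs. Let $E$ be the set of first elements of runs, and $E'$ the set of last elements. Membership in these sets can be tested by Step~2. We show how to list $E\cap I$.

Take $t\in E\cap I$, and let $t'$ be its predecessor in $Q_{i}$. If $t-t'>\gamma$, then $t$ is a mark. Otherwise $t'\notin P$, and we run \eqref{E-prop} from the single bound $y_{i}=t'$. The iterates are bounded by a $U$-solution with $z_{i}=t$. They therefore reach a $U$-solution, whose $i$th entry must be $t$. This gives a closed chain from $t'$ to $t$, which lands on a mark $b$ of some $Q_{j}$, where
$$
t'+w_{ji}\leq b\leq t-w_{ij}.
$$
The rest of the chain shows that every $U$-solution with $z_{j}\geq b$ has $z_{i}\geq t$. The solution just found has $z_{j}\geq b$ and $z_{i}=t$. Thus $t$ is the $i$th entry of the least $U$-solution with $z_{i}\in I$ and $z_{j}\geq b$.

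The mark $b$ lies within distance $\gamma$ of $I_{j}$. So there are $O(n^{3})$ candidates for $t$, each of which is found and tested by Step~2.

\medskip\noindent\emph{Step 4: global description of $E$.}
Assume that $d_{i}=p$, and choose $\sigma\in p\mathbb{Z}$ with $\sigma\equiv1\pmod q$ and $0<\sigma<pq$. For $\varepsilon=\pm1$, let $\bm{z}'$ be obtained from $\bm{z}$ by adding $\varepsilon\sigma$ to the entries with step $p$, and $\varepsilon(\sigma-1)$ to those with step $q$. This is a bijection of grid vectors. It preserves the differences of entries with equal steps, and changes the other differences by $\pm1$.

Whether $t\in E$ is determined by the parts of $P$ and $Q_{i}$ in $[t-\gamma,t]$. Suppose that $t\in E$ and $t+\varepsilon\sigma\notin E$. Then there is a grid vector $\bm{z}$, indexed by $U$ or by $U'$, such that $t-\gamma\leq z_{i}\leq t$ and exactly one of $\bm{z},\bm{z}'$ is a solution. Consequently, $\bm{z}$ violates no inequality by more than $1$, and
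$$
z_{j}-z_{k}\in\{w_{jk}-1,\,w_{jk}\}
$$
for some $j,k$ with different steps. By the Chinese remainder theorem, each pair $j,k$ leaves two possibilities for $z_{j}$ modulo $pq$. Moreover,
$$
|t-(z_{j}-w_{ji})|\leq\rho_{ij}+\gamma+1\leq3H.
$$
Hence, modulo $pq$, the point $t$ lies in one of at most $2n^{2}$ known intervals of length $6H$. We list $E$ in these intervals by Step~3, and test $t\pm\sigma$ for each point found.

Reduction modulo $q$ identifies $p\mathbb{Z}/pq\mathbb{Z}$ with the cycle $\mathbb{Z}/q\mathbb{Z}$, and takes $\sigma$ to $1$. We have therefore found the left and right ends of all maximal arcs in the image of $E$. If there are no ends, the image is empty or is the whole cycle, and one test decides which. As a result, $E$ is represented as a union of $O(n^{5})$ sets
$$
\{t\in p\mathbb{Z}:\ \alpha\leq t-q\zeta\leq\beta\ \text{for some integer }\zeta\}.
$$
Rounding up or down to such a set is an integer program in two variables, which is solvable in polynomial time \cite{Le83}. The set $E'$ is described in the same way, after replacing $\bm{z}$ by $-\bm{z}$ and $\bm{W}$ by its transpose.

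\medskip\noindent\emph{Step 5: rounding to $P$.}
If $E$ is empty, then by periodicity $P$ is empty or equal to $Q_{i}$, and one test decides which. Otherwise all runs are finite, and a point $t\in Q_{i}$ belongs to $P$ exactly when $\up{t}_{E'}<\up{t+1}_{E}$. To round a number up to $P$, first round it up to $t\in Q_{i}$. Return $t$ if this inequality holds, and $\up{t}_{E}$ otherwise. Rounding down is symmetric.

The new procedure calls the old one only once, and otherwise uses only the stored descriptions of $E$ and $E'$. The costs of a rounding thus add up over the fewer than $n$ merges, and remain polynomial. Each merge needs polynomially many roundings. Since a rounding moves its argument by less than $pq$, all numbers have polynomial length.
\end{proof}

\subsection{A system of inequalities}

We return to the general semifield notation and assume (H) or (A). Call a matrix $\bm{S}$ \emph{consistent} if $\bm{S}\bm{x}\leq\bm{x}$ has a regular grid solution.

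Provided that $\Tr(\bm{S})\leq\one$, put $\Phi_{0}(\bm{u})=\bm{S}^{\ast}\bm{u}$ and proceed as follows for $r=1,\ldots,s$. Let $\bm{V}_{r}$ be the matrix with columns $\Phi_{r-1}(\bm{e}_{j})$, $j\in J_{r}$, and let $\bm{W}_{r}$ consist of its rows with indices in $J_{r}$. Say that layer $r$ \emph{passes} if $\bm{W}_{r}\bm{z}\leq\bm{z}$ has a regular grid solution. In this case, let $\Gamma_{r}(\bm{y})$ be the least grid solution above $\bm{y}$, given by Lemma~\ref{L-one} or~\ref{L-two}, and define
\begin{equation}\label{E-Phi}
\Phi_{r}(\bm{u})=\bm{y}\oplus\bm{V}_{r}\Gamma_{r}(\bm{y}_{J_{r}}),
\qquad
\bm{y}=\Phi_{r-1}(\bm{u}).
\end{equation}
Under (H), the layer passes exactly when $\Tr(\up{\bm{W}_{r}}_{\delta_{r}})\leq\one$, and \eqref{E-Phi} has the closed form
\begin{equation}\label{E-PhiH}
\Phi_{r}(\bm{u})=\bm{y}\oplus\bm{V}_{r}\up{\bm{W}_{r}}_{\delta_{r}}^{\ast}\up{\bm{y}_{J_{r}}}_{\delta_{r}}.
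\end{equation}
We denote the last map $\Phi_{s}$ by $\Phi_{\bm{S}}$. It takes over the role of $\bm{S}^{\ast}$.

\begin{theorem}\label{T-Phi}
The matrix $\bm{S}$ is consistent if and only if $\Tr(\bm{S})\leq\one$ and all layers pass. In this case $\Phi_{\bm{S}}(\bm{u})$ is the least grid solution of $\bm{S}\bm{x}\oplus\bm{u}\leq\bm{x}$.

Under (H), the test and the construction of $\Phi_{\bm{S}}$ take $O(n^{3})$ operations, and each evaluation takes $O(n^{2})$. Under (A), they take polynomial time.
\end{theorem}
\begin{proof}
Let $L_{r}$ be the set of solutions of $\bm{S}\bm{x}\leq\bm{x}$ that satisfy the grid conditions in the first $r$ layers. It is closed under $\oplus$, since addition selects one of its arguments. We show by induction that $\Phi_{r}(\bm{u})$ is the least element of $L_{r}$ above $\bm{u}$. For $r=0$, this is Theorem~\ref{T-star}.

For $j\in J_{r}$, every earlier step divides $d_{j}$, so $L_{r-1}$ is invariant under multiplication by the integer powers of $d_{j}$. Hence, for $z_{j}\in\langle d_{j}\rangle$, the least element of $L_{r-1}$ above $z_{j}\bm{e}_{j}$ is $z_{j}\Phi_{r-1}(\bm{e}_{j})$. It follows that every $\bm{x}\in L_{r}$ satisfies
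\begin{equation}\label{E-VW}
\bm{V}_{r}\bm{x}_{J_{r}}\leq\bm{x},
\qquad
\bm{W}_{r}\bm{x}_{J_{r}}\leq\bm{x}_{J_{r}}.
\end{equation}
In particular, if $L_{r}$ has a regular element, then layer $r$ passes.

Suppose that it passes, and put $\bm{z}=\Gamma_{r}(\bm{y}_{J_{r}})$. The vector $\bm{y}\oplus\bm{V}_{r}\bm{z}$ lies in $L_{r-1}$ and is above $\bm{u}$. Since $\bm{W}_{r}\geq\bm{I}$, its part on $J_{r}$ equals $\bm{y}_{J_{r}}\oplus\bm{W}_{r}\bm{z}=\bm{z}$. So the vector lies in $L_{r}$.

Now let $\bm{x}\in L_{r}$ and $\bm{x}\geq\bm{u}$. Then $\bm{x}\geq\bm{y}$, and \eqref{E-VW} gives first $\bm{x}_{J_{r}}\geq\bm{z}$ and then $\bm{x}\geq\bm{V}_{r}\bm{z}$. This completes the induction. For regular $\bm{u}$, the vector $\Phi_{s}(\bm{u})$ is regular, which proves the criterion.

Under (H), formula \eqref{E-PhiH} takes $O(n|J_{r}|)$ operations once its matrices are known. An evaluation therefore takes $O(n^{2})$. The construction needs at most $n$ evaluations, together with stars of total cost $O(n^{3})$.

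Under (A), it remains to bound the length of the numbers. Scale the data to integers, and let $R$ bound $\delta$ and the absolute values of the finite entries of $\bm{S}$ and $\bm{u}$. In ordinary notation, if the sorted entries of a regular vector in $L_{r}$ have a gap greater than $2R$, we may subtract $\delta$ from all entries above the gap and stay in $L_{r}$. So $L_{r}$ has a regular element whose entries differ by at most $2nR$. A shift of it by a multiple of $\delta$ bounds the entries of $\Phi_{r}(\bm{u})$ above by $O(nR)$.

Replacing by $-\infty$ the entries outside the support of $\bm{S}^{\ast}\bm{u}$ keeps a vector in $L_{r}$. Thus $\Phi_{r}(\bm{u})$ has the same support as its lower bound $\bm{S}^{\ast}\bm{u}$, and its finite entries are at least $-nR$.
\end{proof}

We now add bounds. Given $\bm{C}\in\mathbb{X}^{m\times n}$, a vector $\bm{g}$ and a regular vector $\bm{h}$, consider the system
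\begin{equation}\label{E-sys}
\bm{S}\bm{x}\oplus\bm{g}\leq\bm{x},
\qquad
\bm{C}\bm{x}\leq\bm{h}.
\end{equation}

\begin{lemma}\label{L-sys}
System \eqref{E-sys} has a regular grid solution if and only if $\bm{S}$ is consistent and $\bm{h}^{-}\bm{C}\Phi_{\bm{S}}(\bm{g})\leq\one$. In this case $\bm{S}^{T}$ is consistent, and the regular grid solutions are the vectors $\bm{x}=\Phi_{\bm{S}}(\bm{u})$, where $\bm{u}$ is regular and
\begin{equation}\label{E-box}
\bm{u}\geq\bm{g},
\qquad
\bm{f}^{T}\bm{u}\leq\one,
\qquad
\bm{f}=\Phi_{\bm{S}^{T}}\bigl((\bm{h}^{-}\bm{C})^{T}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Consistency is clearly necessary, so assume it. For any column $\bm{u}$ and row $\bm{c}$, we claim that $\bm{c}\Phi_{\bm{S}}(\bm{u})\leq\one$ exactly when $\bm{S}\bm{x}\leq\bm{x}$ has a regular grid solution with $\bm{u}\leq\bm{x}$ and $\bm{c}\bm{x}\leq\one$. Such a solution lies above $\Phi_{\bm{S}}(\bm{u})$, which proves one implication. For the other, take any regular grid solution $\bm{w}$. Choose a power $\epsilon$ of $\delta$, or any nonzero scalar if $J$ is empty, with $\epsilon\bm{c}\bm{w}\leq\one$. Then $\bm{x}=\Phi_{\bm{S}}(\bm{u})\oplus\epsilon\bm{w}$ is as required.

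With $\bm{u}=\bm{g}$ and $\bm{c}=\bm{h}^{-}\bm{C}$, the claim gives the criterion.

The map $\bm{x}\mapsto(\bm{x}^{-})^{T}$ is a bijection between the regular grid solutions for $\bm{S}$ and for $\bm{S}^{T}$. The conditions $\bm{u}\leq\bm{x}$ and $\bm{c}\bm{x}\leq\one$ can be written as $\bm{x}^{-}\bm{u}\leq\one$ and $\bm{c}\leq\bm{x}^{-}$. Applying the claim to both matrices, we see that $\bm{h}^{-}\bm{C}\Phi_{\bm{S}}(\bm{u})\leq\one$ is equivalent to $\bm{f}^{T}\bm{u}\leq\one$. Hence each regular $\bm{u}$ in \eqref{E-box} yields a solution. Conversely, each solution $\bm{x}$ is obtained from $\bm{u}=\bm{x}$.
\end{proof}

Conditions \eqref{E-box} define a box: $u_{i}\geq g_{i}$ for all $i$, and $u_{i}\leq f_{i}^{-1}$ whenever $f_{i}\ne\zero$.

\section{An optimization problem}\label{S-AOP}

\subsection{Problem formulation}

Let $\bm{A},\bm{B}\in\mathbb{X}^{n\times n}$, $\bm{C}\in\mathbb{X}^{m\times n}$, $\bm{g}\in\mathbb{X}^{n}$, and let $\bm{h}\in\mathbb{X}^{m}$ be regular. We seek all regular vectors $\bm{x}$ that
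\begin{equation}\label{P-main}
\begin{aligned}
&\text{minimize}&&\bm{x}^{-}\bm{A}\bm{x},\\
&\text{subject to}&&\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x},\qquad\bm{C}\bm{x}\leq\bm{h},\\
&&&x_{j}\in\langle d_{j}\rangle,\quad j\in J.
\end{aligned}
\end{equation}
The problem of \cite{K14} is the case $J=\emptyset$. By Lemma~\ref{L-sys}, feasible vectors exist if and only if $\bm{B}$ is consistent and $\bm{h}^{-}\bm{C}\Phi_{\bm{B}}(\bm{g})\leq\one$.

Call a scalar $\vartheta>\zero$ \emph{attainable} if some feasible vector has $\bm{x}^{-}\bm{A}\bm{x}\leq\vartheta$. By \eqref{E-equiv} and Lemma~\ref{L-sys}, this is equivalent to the test
\begin{equation}\label{E-test}
\bm{S}=\vartheta^{-1}\bm{A}\oplus\bm{B}\ \text{ is consistent, and }\ \bm{h}^{-}\bm{C}\Phi_{\bm{S}}(\bm{g})\leq\one.
\end{equation}

\subsection{Continuous relaxation}

Put $\bm{T}_{k}=(\bm{B}^{\ast}\bm{A})^{k}\bm{B}^{\ast}$. For a column $\bm{a}$ and a row $\bm{c}$, define
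\begin{equation}\label{E-omega}
\omega(\bm{a},\bm{c})=\lambda(\bm{B}^{\ast}\bm{A})\oplus\bigoplus_{k=1}^{n-1}(\bm{c}\bm{T}_{k}\bm{a})^{1/k}.
\end{equation}
Let $K(\bm{a},\bm{c})$ be the set of regular vectors with $\bm{B}\bm{x}\oplus\bm{a}\leq\bm{x}$ and $\bm{c}\bm{x}\leq\one$, without grid conditions. The next lemma restates the minimum found in \cite{K14} in the form we need.

\begin{lemma}\label{L-relax}
Let $K(\bm{a},\bm{c})$ be nonempty and $\vartheta>\zero$. Some $\bm{x}\in K(\bm{a},\bm{c})$ satisfies $\bm{x}^{-}\bm{A}\bm{x}\leq\vartheta$ if and only if $\vartheta\geq\omega(\bm{a},\bm{c})$.
\end{lemma}
\begin{proof}
Every $\bm{x}\in K(\bm{a},\bm{c})$ has $\bm{B}^{\ast}\bm{x}=\bm{x}$, so $\Tr(\bm{B})\leq\one$ and $\bm{c}\bm{T}_{0}\bm{a}\leq\one$. If also $\bm{x}^{-}\bm{A}\bm{x}\leq\vartheta$, then $\vartheta^{-1}\bm{B}^{\ast}\bm{A}\bm{x}\leq\bm{x}$. This gives $\lambda(\bm{B}^{\ast}\bm{A})\leq\vartheta$ and $\vartheta^{-k}\bm{c}\bm{T}_{k}\bm{a}\leq\bm{c}\bm{x}\leq\one$.

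Conversely, let $\vartheta\geq\omega(\bm{a},\bm{c})$ and put
$$
\bm{M}=(\vartheta^{-1}\bm{B}^{\ast}\bm{A})^{\ast}\bm{B}^{\ast}=\bigoplus_{k=0}^{n-1}\vartheta^{-k}\bm{T}_{k}.
$$
Then $\bm{M}\geq\bm{I}$ and $\bm{c}\bm{M}\bm{a}\leq\one$. By Theorem~\ref{T-star}, we have $\bm{B}\bm{M}\leq\bm{M}$ and $\vartheta^{-1}\bm{A}\bm{M}\leq\bm{M}$. So $\bm{x}=\bm{M}(\bm{a}\oplus\epsilon\bm{1})$ is as required for any $\epsilon>\zero$ with $\epsilon\bm{c}\bm{M}\bm{1}\leq\one$.
\end{proof}

The following estimate shows that one can come close to the relaxed minimum by changing each component of a given vector by a whole number of steps.

\begin{lemma}\label{L-prox}
Let $\bm{x}\in K(\bm{a},\bm{c})$, let $d$ be a step, and let $\vartheta\geq\omega(\bm{a},\bm{c})$ be nonzero. Then there is $\bm{y}\in K(\bm{a},\bm{c})$ such that $x_{i}^{-1}y_{i}\in\langle d\rangle$ for all $i$, and $\bm{y}^{-}\bm{A}\bm{y}\leq d^{n}\vartheta$.
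\end{lemma}
\begin{proof}
Add an index $0$ with $x_{0}=\one$, and put
$$
\widehat{\bm{A}}=\begin{pmatrix}\zero&\zero\\\zero&\bm{A}\end{pmatrix},
\qquad
\widehat{\bm{B}}=\begin{pmatrix}\zero&\bm{c}\\\bm{a}&\bm{B}\end{pmatrix},
\qquad
\bm{S}=d^{-n}\vartheta^{-1}\widehat{\bm{A}}\oplus\widehat{\bm{B}}.
$$
Lemma~\ref{L-relax} and Theorem~\ref{T-star} give $\Tr(\vartheta^{-1}\widehat{\bm{A}}\oplus\widehat{\bm{B}})\leq\one$. Let $\bm{Z}$ have the entries $\up{x_{i}^{-1}s_{ij}x_{j}}_{d}$, and consider a closed walk of nonzero weight and length at most $n+1$.

If $s_{ij}=\widehat{b}_{ij}$ on all its arcs, the corresponding entries of $\bm{Z}$ are at most $\one$, because $\bm{x}\in K(\bm{a},\bm{c})$. Otherwise some arc carries the factor $d^{-n}$, and the $\bm{S}$-weight of the walk is at most $d^{-n}$. The factors $x_{i}$ cancel along the walk, and each rounding multiplies by less than $d$. The $\bm{Z}$-weight is then less than $d^{n+1}d^{-n}=d$. Being a power of $d$, it is at most $\one$.

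Thus $\Tr(\bm{Z})\leq\one$. The vector $\bm{z}=\bm{Z}^{\ast}\bm{1}$ consists of powers of $d$ and satisfies $\bm{Z}\bm{z}\leq\bm{z}$. The scalars $y_{i}=x_{i}z_{i}z_{0}^{-1}$ satisfy $y_{0}=\one$ and $s_{ij}y_{j}\leq y_{i}$ for all $i,j$, which is the assertion.
\end{proof}

\subsection{The main result}

Let $\omega=\omega(\bm{g},\bm{h}^{-}\bm{C})$. Denote the entries of $\bm{T}_{k}$ by $t_{ij}^{(k)}$, and put
$$
t_{i0}^{(k)}=(\bm{T}_{k}\bm{g})_{i},
\qquad
t_{0j}^{(k)}=(\bm{h}^{-}\bm{C}\bm{T}_{k})_{j}.
$$
For $i,j\in J$, let $d_{ij}$ be the greatest common divisor of $d_{i}$ and $d_{j}$, and let $d_{i0}=d_{0i}=d_{i}$. Define $\Theta$ as the set that consists of $\omega$ and the progressions
\begin{equation}\label{E-prog}
\bigl\{(t_{ij}^{(k)}d_{ij}^{\,l})^{1/k}:\ l\in\mathbb{Z}\bigr\},
\end{equation}
where $1\leq k\leq n-1$, the indices $i,j\in J\cup\{0\}$ are not both $0$, and $t_{ij}^{(k)}\ne\zero$.

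\begin{theorem}\label{T-main}
Assume (H) or (A). Suppose that $\bm{B}$ is consistent, $\bm{h}^{-}\bm{C}\Phi_{\bm{B}}(\bm{g})\leq\one$, and $\omega>\zero$. Then the following hold.
\begin{enumerate}
\item Problem \eqref{P-main} has a minimum $\theta$. It is the least element of $\Theta$ that passes test \eqref{E-test}, and $\omega\leq\theta\leq\delta^{n}\omega$.
\item With $\bm{S}=\theta^{-1}\bm{A}\oplus\bm{B}$ and $\bm{f}=\Phi_{\bm{S}^{T}}((\bm{h}^{-}\bm{C})^{T})$, the optimal vectors are exactly
\begin{equation}\label{E-sol}
\bm{x}=\Phi_{\bm{S}}(\bm{u}),
\qquad
\bm{u}\ \text{regular},\quad\bm{u}\geq\bm{g},\quad\bm{f}^{T}\bm{u}\leq\one.
\end{equation}
\item Under (H), once the row $\bm{h}^{-}\bm{C}$ is formed, $\theta$, $\Phi_{\bm{S}}$ and $\bm{f}$ are obtained in $O(n^{4}+sn^{3}\log n)$ operations, where $s\leq n$ is the number of distinct steps. Under (A), they are obtained in polynomial time.
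\end{enumerate}
\end{theorem}

\begin{proof}
For $r=0,\ldots,s$, put $F_{r}=J_{r+1}\cup\cdots\cup J_{s}$. Let $\Theta_{r}$ consist of $\omega$ and the progressions \eqref{E-prog} with $i,j\in F_{r}\cup\{0\}$. Thus $\Theta_{s}=\{\omega\}$ and $\Theta_{0}=\Theta$.

Given a feasible vector $\bm{x}$, we fix its components in $F_{r}$ by setting
$$
\bm{a}=\bm{g}\oplus\bigoplus_{j\in F_{r}}x_{j}\bm{e}_{j},
\qquad
\bm{c}=\bm{h}^{-}\bm{C}\oplus\bigoplus_{j\in F_{r}}x_{j}^{-1}\bm{e}_{j}^{T},
\qquad
\eta_{r}(\bm{x})=\omega(\bm{a},\bm{c}).
$$
The set $K(\bm{a},\bm{c})$ contains $\bm{x}$. It consists of the regular vectors that satisfy the inequality constraints and agree with $\bm{x}$ on $F_{r}$.

Expanding \eqref{E-omega}, we find that $\eta_{r}(\bm{x})$ is the greatest of $\omega$ and the terms $(x_{i}^{-1}t_{ij}^{(k)}x_{j})^{1/k}$, where $x_{0}=\one$ and $i,j\in F_{r}\cup\{0\}$ are not both $0$. Here $x_{i}^{-1}x_{j}$ is a power of $d_{ij}$. Moreover, $\omega>\zero$ implies that $\bm{A}$ is nonzero, so $\bm{x}^{-}\bm{A}\bm{x}>\zero$. With Lemma~\ref{L-relax}, we get
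\begin{equation}\label{E-eta}
\eta_{r}(\bm{x})\in\Theta_{r},
\qquad
\omega\leq\eta_{r}(\bm{x})\leq\bm{x}^{-}\bm{A}\bm{x}.
\end{equation}

For $r=0$, all vectors in $K(\bm{a},\bm{c})$ are feasible, so $\eta_{0}(\bm{x})$ is attainable by Lemma~\ref{L-relax}. Every attainable scalar is at least $\omega$, and $\Theta$ has finitely many elements between any two nonzero scalars. Hence $\Theta$ has a least attainable element $\theta$. Every feasible vector satisfies $\bm{x}^{-}\bm{A}\bm{x}\geq\eta_{0}(\bm{x})\geq\theta$, so $\theta$ is the minimum.

For $r\geq1$, apply Lemma~\ref{L-prox} with $d=\delta_{r}$. The resulting vector agrees with $\bm{x}$ on $F_{r}$. It also satisfies the grid conditions in the first $r$ layers, whose steps divide $\delta_{r}$. It is therefore feasible, and
\begin{equation}\label{E-near}
\theta\leq\delta_{r}^{n}\eta_{r}(\bm{x}).
\end{equation}
For $r=s$, this gives $\theta\leq\delta^{n}\omega$. If $s=0$, then $\Theta=\{\omega\}$ and $\theta=\omega$. The first statement is proved, and the second follows from \eqref{E-equiv} and Lemma~\ref{L-sys}.

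We turn to the computation of $\theta$ under (H). If $\omega$ is attainable, then $\theta=\omega$. Otherwise put $\mu=\omega$ and $\nu=\delta^{n}\omega$. To \emph{narrow} the pair $\mu,\nu$ by a finite list means to raise $\mu$ to the greatest unattainable element of the list, if that is greater, and to lower $\nu$ to the least attainable element, if that is smaller. After sorting, this takes a logarithmic number of tests \eqref{E-test}.

We process the layers in the order $r=s,\ldots,1$, and maintain the condition
\begin{equation}\label{E-inv}
\mu<\theta\leq\nu,\ \text{ and no element of $\Theta_{r}$ lies strictly between $\mu$ and $\nu$.}
\end{equation}
It holds initially for $r=s$.

First test $\delta_{r}^{n}\mu$. Suppose it is not attainable, and let $\bm{x}$ be optimal. By \eqref{E-near} and \eqref{E-eta}, we have $\mu<\eta_{r}(\bm{x})\leq\theta\leq\nu$. Condition \eqref{E-inv} then forces $\eta_{r}(\bm{x})=\theta=\nu$, and we stop.

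Otherwise narrow the pair by the list $\delta_{r}^{l/n}\mu$, $l=1,\ldots,n^{2}$. Its last element is attainable, so the new pair satisfies $\nu\leq\delta_{r}^{1/n}\mu$. Each progression added in passing from $\Theta_{r}$ to $\Theta_{r-1}$ has $d_{ij}=\delta_{r}$, and its ratio is $\delta_{r}^{1/k}\geq\delta_{r}^{1/n}$. Only its greatest term below $\nu$ can therefore lie strictly between $\mu$ and $\nu$. With $t=t_{ij}^{(k)}$, this term is
$$
\bigl(\delta_{r}^{-1}t\,\up{t^{-1}\nu^{k}}_{\delta_{r}}\bigr)^{1/k}.
$$
Narrowing by the list of these terms establishes \eqref{E-inv} for $r-1$. When $r=0$ is reached, $\theta\in\Theta_{0}$ gives $\theta=\nu$.

The matrices $\bm{T}_{k}$ and the scalar $\omega$ take $O(n^{4})$ operations. Each layer needs two sorted lists of size $O(n^{3})$, and $O(\log n)$ tests of cost $O(n^{3})$ each. This gives the stated bound.

Under (A), scale the data and the steps to integers. In ordinary notation, all elements of $\Theta$ are multiples of $1/n!$, and $\theta\in[\omega,\omega+n\delta]$. Bisection finds $\theta$ with $O(n\log n+\log\delta)$ tests, each of which takes polynomial time by Theorem~\ref{T-Phi}.
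\end{proof}

\begin{remark}
The first two hypotheses say only that the problem is feasible. If it is feasible and $\omega=\zero$, then Lemmas~\ref{L-relax} and~\ref{L-prox} show that every nonzero scalar is attainable. So the hypotheses hold exactly when the problem has a nonzero minimum.
\end{remark}

\begin{remark}
The exponent in $\theta\leq\delta^{n}\omega$ cannot be lowered for any $n\geq2$. In ordinary notation, let $0<\epsilon<1$ and minimize $x_{n-1}-x_{n}$ over integer vectors with $x_{1}\geq\epsilon$, $x_{i}\geq x_{i-1}+\epsilon$ for $1<i<n$, and $x_{n}\leq1-\epsilon$. Then $\omega=n\epsilon-1$ and $\theta=n-1$, so $\theta-\omega=n(1-\epsilon)$.
\end{remark}

\subsection{Sharpness of the condition on steps}

A set of rational steps that violates (A) contains a step incomparable with two others. These two are either comparable or not. Both patterns are hard.

\begin{theorem}\label{T-hard}
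In $\mathbb{R}_{\max,+}$, it is NP-hard to decide whether the minimum in a feasible problem \eqref{P-main} with rational data and three distinct steps is at most a given number. This holds when exactly one pair of the steps is comparable, and also when no pair is comparable.
\end{theorem}
\begin{proof}
We use ordinary notation and reduce from the subset sum problem \cite{Ka72}: given positive integers $w_{1},\ldots,w_{N}$ and $T$, decide whether some of the $w_{i}$ add up to $T$. Put
$$
M=1+(T+w_{1}+\cdots+w_{N})\,w_{1}\cdots w_{N},
\qquad
w_{0}=w_{N+1}=1.
$$
Every $w_{i}$ is invertible modulo $M$. Start with $q_{-1}=p_{0}=0$ and $q_{0}=p_{-1}=1$. For $i=1,\ldots,N+1$, choose an integer $a_{i}\in[3,M+2]$ such that
$$
q_{i}=a_{i}q_{i-1}+q_{i-2}\equiv w_{i}\pmod M,
$$
and put $p_{i}=a_{i}p_{i-1}+p_{i-2}$. The choice is possible because $q_{i-1}\equiv w_{i-1}$. These numbers are computed in polynomial time, and $p_{i}q_{i-1}-p_{i-1}q_{i}=(-1)^{i-1}$.

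Let $P=p_{N+1}$, $Q=q_{N+1}$, and $r_{i}=(-1)^{i}(q_{i}P-p_{i}Q)$. Then $r_{N+1}=0$, $r_{N}=1$, and $r_{i-1}=a_{i+1}r_{i}+r_{i+1}\geq3r_{i}$ for $i\leq N$. We use the classical property of convergents that
\begin{equation}\label{E-best}
|tP-zQ|\geq r_{i-1}\quad\text{for all integers $t,z$ with $0<t<q_{i}$}.
\end{equation}
To verify it, write $(t,z)=\xi(q_{i-1},p_{i-1})+\zeta(q_{i},p_{i})$ with integers $\xi,\zeta$. The bounds on $t$ force $\xi\ne0$ and $\xi\zeta\leq0$, so $|tP-zQ|=|\xi|r_{i-1}+|\zeta|r_{i}$.

Take variables $y_{i}\in P\mathbb{Z}$ and $z_{i}\in Q\mathbb{Z}$, $i=1,\ldots,N+1$, with the constraints
$$
y_{N+1}=0,
\qquad
|y_{i}-z_{i}|\leq\tfrac{3}{2}r_{i}\quad(i\leq N+1),
\qquad
0\leq y_{i}-y_{i+1}\leq q_{i}P\quad(i\leq N).
$$
These have the form required in \eqref{P-main}, and they hold when all variables are $0$.

In any solution, $y_{i}-y_{i+1}$ lies within $\frac{3}{2}(r_{i}+r_{i+1})\leq2r_{i}<r_{i-1}$ of a multiple of $Q$. By \eqref{E-best}, it equals $\epsilon_{i}q_{i}P$ with $\epsilon_{i}\in\{0,1\}$. Conversely, any choice of the $\epsilon_{i}$ gives a solution
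$$
y_{i}=P\sum_{j=i}^{N}\epsilon_{j}q_{j},
\qquad
z_{i}=Q\sum_{j=i}^{N}\epsilon_{j}p_{j},
$$
since $r_{i}+\cdots+r_{N}\leq\frac{3}{2}r_{i}$. So the possible values of $t=y_{1}/P$ are exactly the subset sums of $q_{1},\ldots,q_{N}$. By the choice of $M$, the subset sum instance is solvable if and only if one of these values satisfies $t\equiv T\pmod M$. Note that $0\leq t<Q$ and $T<M<Q$.

Let $R=MP$ or $R=MP+1/(3Q)$. Add a variable $v\in R\mathbb{Z}$, and minimize $|y_{1}-v-TP|$, which is a function of the form $\bm{x}^{-}\bm{A}\bm{x}$. If $t=T+kM$, then $|k|\leq Q$, and $v=kR$ gives a value at most $1/3$. Conversely, suppose that $v=kR$ gives a value at most $1/3$. Then $|k|\leq Q$, so $|t-T-kM|P\leq2/3$, and $t=T+kM$. Thus the minimum is at most $1/3$ exactly when the instance is solvable.

It remains to compare the steps. We have $P=r_{0}\geq3$, and $Q$ is coprime to $P$ and to $M$. Hence $Q$ is incomparable with $P$ and with $MP$, which gives the first pattern. The number $R=MP+1/(3Q)$ is not an integer, so it is divisible by neither $P$ nor $Q$. It exceeds $P$, and $Q/R=3Q^{2}/(3QMP+1)$ is a reduced fraction with denominator greater than $1$. This gives the second pattern.
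\end{proof}

Moving the bound $1/3$ into the constraints shows that feasibility is NP-hard too. Consider any family of sets of steps that is defined by the divisibility order alone and is closed under taking subsets. Unless $\mathrm{P}=\mathrm{NP}$, Theorems~\ref{T-main} and~\ref{T-hard} show that \eqref{P-main} is solvable in polynomial time for this family if and only if all its sets are almost harmonic.

\subsection{Special cases}

Let $J=\emptyset$. Then $\theta=\omega$, $\Phi_{\bm{S}}(\bm{u})=\bm{S}^{\ast}\bm{u}$, and $\bm{f}^{T}=\bm{h}^{-}\bm{C}\bm{S}^{\ast}$. Since $\omega\geq\lambda(\bm{A})$, Theorem~\ref{T-main} contains the solution of \cite{K14}, which assumes that $\lambda(\bm{A})>\zero$ and that $\bm{C}$ has no zero columns.

The objective function $\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r$ of \cite{K17} is also covered, with or without grids. It suffices to add a variable fixed at $\one$, and to border $\bm{A}$ by the column $\bm{p}$, the row $\bm{q}^{-}$ and the corner entry $r$.

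A single layer with step $1$ gives the mixed-integer problem. Below, $\up{\cdot}$ is the usual ceiling, $\bm{S}^{\ast}_{\bullet J}$ consists of the columns of $\bm{S}^{\ast}$ indexed by $J$, and $\bm{S}^{\ast}_{JJ}$ is the corresponding principal submatrix.

\begin{corollary}
In $\mathbb{R}_{\max,+}$, let $x_{j}$ be required to be an integer for $j\in J$, and let the hypotheses of Theorem~\ref{T-main} hold. Then the minimum $\theta$ is found in $O(mn+n^{4})$ operations. With $\bm{S}=\theta^{-1}\bm{A}\oplus\bm{B}$, the optimal vectors are
$$
\bm{x}=\bm{S}^{\ast}\bm{u}\oplus\bm{S}^{\ast}_{\bullet J}\up{\bm{S}^{\ast}_{JJ}}^{\ast}\up{(\bm{S}^{\ast}\bm{u})_{J}},
$$
where $\bm{u}$ runs over the box in \eqref{E-sol}.
\end{corollary}

\section{Applications to optimal scheduling}\label{S-AOS}

We now add working calendars to the scheduling model of \cite{K14}.

\subsection{Minimization of maximum flow time}

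A project has $n$ activities with start times $x_{i}$ and finish times $y_{i}$. Given start-start lags $b_{ij}$, start-finish lags $a_{ij}$, release times $g_{i}$ and finite deadlines $h_{i}$, a schedule must satisfy
$$
x_{i}\geq\max_{j}(b_{ij}+x_{j}),
\qquad
x_{i}\geq g_{i},
\qquad
y_{i}=\max_{j}(a_{ij}+x_{j})\leq h_{i}.
$$
A missing lag equals $-\infty$, and the durations $a_{ii}$ are finite. The aim is to minimize the maximum flow time $\max_{i}(y_{i}-x_{i})$.

We allow two further restrictions. An activity may have to start at a multiple of a given unit. It may also have any number of recurring \emph{breaks}. A break with period $d$ and ends $\alpha<\beta\leq\alpha+d$ forbids a start in the open intervals $(\alpha+kd,\beta+kd)$, $k\in\mathbb{Z}$. Quarter-hour slots, shift changes, nights and weekends together form a harmonic system.

\subsection{Representation of scheduling problem}

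A start time $x_{i}$ avoids a break if and only if some $z\in d\mathbb{Z}$ satisfies
$$
\beta+z\leq x_{i}\leq\alpha+d+z.
$$
These are two start-start constraints with a new grid variable. If there are $N$ breaks in all, we append the $N$ new variables to $\bm{x}$ and put the new lags into $\bm{B}$. We let $\bm{C}$ be the matrix $(a_{ij})$ with $N$ zero columns added, and pad $\bm{A}=(a_{ij})$ and $\bm{g}$ with $\zero$. The scheduling problem then becomes \eqref{P-main} in $\mathbb{R}_{\max,+}$, with $n+N$ variables.

\subsection{Solution of scheduling problem}

\begin{theorem}
Let the units and the periods of the breaks together satisfy (H) or (A). A schedule exists if and only if $\bm{B}$ is consistent and $\bm{h}^{-}\bm{C}\Phi_{\bm{B}}(\bm{g})\leq\one$. In this case the optimal start times are the first $n$ components of the vectors \eqref{E-sol}. This representation is obtained in $O((n+N)^{4}\log(n+N))$ operations under (H), and in polynomial time under (A).
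\end{theorem}
\begin{proof}
The schedules are the projections of the feasible vectors, and the objective function does not involve the new variables. Since the durations are finite, $\omega\geq\lambda(\bm{A})>\zero$. It remains to apply Lemma~\ref{L-sys} and Theorem~\ref{T-main}.
\end{proof}

Each break is counted once, however often it recurs within the planning horizon.

\subsection{Numerical example}

Consider three activities with
$$
\bm{A}=\bm{C}=\begin{pmatrix}3&4&\zero\\\zero&2&5\\3&\zero&3\end{pmatrix},
\quad
\bm{B}=\begin{pmatrix}\zero&\zero&1\\0&\zero&\zero\\\zero&\zero&\zero\end{pmatrix},
\quad
\bm{g}=\begin{pmatrix}1\\1\\1\end{pmatrix},
\quad
\bm{h}=\begin{pmatrix}14\\14\\14\end{pmatrix}.
$$
The first activity can start at any time, the second at multiples of $2$, and the third at multiples of $4$. Thus $J_{1}=\{2\}$ and $J_{2}=\{3\}$.

Formula \eqref{E-omega} gives $\omega=4$, which is reached without grids at $(2,2,1)^{T}$. For $\vartheta\geq4$ and $\bm{S}=\vartheta^{-1}\bm{A}\oplus\bm{B}$, we find, with entries in ordinary notation,
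$$
\bm{S}^{\ast}=\begin{pmatrix}0&4-\vartheta&1\\0&0&1\\3-\vartheta&7-2\vartheta&0\end{pmatrix},
\quad
\bm{V}_{1}=\begin{pmatrix}4-\vartheta\\0\\7-2\vartheta\end{pmatrix},
\quad
\bm{V}_{2}=\begin{pmatrix}\max(1,6-\vartheta)\\2\\\max(0,9-2\vartheta)\end{pmatrix}.
$$
The first layer always passes, and the second passes exactly when $\vartheta\geq9/2$. At $\vartheta=9/2$, we obtain
$$
\Phi_{0}(\bm{g})=\Phi_{1}(\bm{g})=(2,2,1)^{T},
\qquad
\Phi_{\bm{S}}(\bm{g})=(11/2,6,4)^{T}.
$$
Since $\bm{h}^{-}\bm{C}=(-11,-10,-9)$, we have $\bm{h}^{-}\bm{C}\Phi_{\bm{S}}(\bm{g})=-4\leq0$. Hence $\theta=9/2$. This is the term $(7+2)/2$ of the progression with $t_{32}^{(2)}=7$ and $d_{32}=2$.

The same construction for $\bm{S}^{T}$ gives $\bm{f}=(-19/2,-10,-8)^{T}$. The box in \eqref{E-sol} is therefore $(1,1,1)^{T}\leq\bm{u}\leq(19/2,10,8)^{T}$. On this box, $\Phi_{\bm{S}}$ takes two values, so there are exactly two optimal schedules:
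$$
\bm{x}=\begin{pmatrix}11/2\\6\\4\end{pmatrix},
\quad
\bm{y}=\begin{pmatrix}10\\9\\17/2\end{pmatrix}
\qquad\text{and}\qquad
\bm{x}=\begin{pmatrix}19/2\\10\\8\end{pmatrix},
\quad
\bm{y}=\begin{pmatrix}14\\13\\25/2\end{pmatrix}.
$$

\begin{thebibliography}{99}

\bibitem{BWJ02} C.~Bettini, X.~S. Wang, and S.~Jajodia, Solving multi-granularity temporal constraint networks, \emph{Artificial Intelligence} 140 (2002), 107--152.

\bibitem{B17} P.~Butkovi\v{c}, On tropical linear and integer programs, arXiv:1709.08983.

\bibitem{BM13} P.~Butkovi\v{c} and M.~MacCaig, On integer eigenvectors and subeigenvectors in the max-plus algebra, \emph{Linear Algebra Appl.} 438 (2013), 3408--3424.

\bibitem{C71} B.~A. Carr\'e, An algebra for network routing problems, \emph{J. Inst. Math. Appl.} 7 (1971), 273--294.

\bibitem{CDW08} M.~Conforti, M.~Di~Summa, and L.~A. Wolsey, The mixing set with divisible capacities, in \emph{Proc. IPCO}, 2008.

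\bibitem{CGST86} W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos, Sensitivity theorems in integer linear programming, \emph{Math. Programming} 34 (1986), 251--264.

\bibitem{CG79} R.~A. Cuninghame-Green, \emph{Minimax Algebra}, Springer, 1979.

\bibitem{DJK21} M.~A. Deppert, K.~Jansen, and K.-M. Klein, Fuzzy simultaneous congruences, in \emph{Proc. MFCS}, 2021.

\bibitem{ER09} F.~Eisenbrand and T.~Rothvo{\ss}, New hardness results for Diophantine approximation, in \emph{Proc. APPROX}, 2009.

\bibitem{HN94} D.~S. Hochbaum and J.~Naor, Simple and fast algorithms for linear and integer programs with two variables per inequality, \emph{SIAM J. Comput.} 23 (1994), 1179--1192.

\bibitem{Ka72} R.~M. Karp, Reducibility among combinatorial problems, in \emph{Complexity of Computer Computations}, Plenum, 1972, 85--103.

\bibitem{K14} N.~Krivulin, A constrained tropical optimization problem: complete solution and application example, in \emph{Tropical and Idempotent Mathematics and Applications}, Contemp. Math. 616, AMS, 2014.

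\bibitem{K15} N.~Krivulin, A multidimensional tropical optimization problem with nonlinear objective function and linear constraints, \emph{Optimization} 64 (2015), 1107--1129.

\bibitem{K17} N.~Krivulin, Direct solution to constrained tropical optimization problems with application to project scheduling, arXiv:1501.07591.

\bibitem{K20} N.~Krivulin, Tropical optimization technique in bi-objective project scheduling under temporal constraints, arXiv:1907.09028.

\bibitem{KG24} N.~Krivulin and S.~Gubanov, Algebraic solution of project scheduling problems with temporal constraints, arXiv:2401.09216.

\bibitem{L85} J.~C. Lagarias, The computational complexity of simultaneous Diophantine approximation problems, \emph{SIAM J. Comput.} 14 (1985), 196--209.

\bibitem{LS88} C.~E. Leiserson and J.~B. Saxe, A mixed-integer linear programming problem which is efficiently solvable, \emph{J. Algorithms} 9 (1988), 114--128.

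\bibitem{Le83} H.~W. Lenstra, Jr., Integer programming with a fixed number of variables, \emph{Math. Oper. Res.} 8 (1983), 538--548.

\bibitem{NP17} D.~Nguyen and I.~Pak, Short Presburger arithmetic is hard, in \emph{Proc. FOCS}, 2017.

\bibitem{PSW} J.~Parsons, S.~Sergeev, and H.~Wang, Tropical pseudolinear and pseudoquadratic optimization as parametric mean-payoff games, arXiv:2009.12930.

\bibitem{Z26} G.~Zambelli, Mixed-integer dual network problems are solvable in strongly polynomial time, arXiv:2611.14045.

\end{thebibliography}

\end{document}
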